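# Random limits and sharp thresholds for the deconvolution estimator in partially linear multivariate regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the deconvolution least squares estimator in a partially linear multivariate model whose nonparametric covariate is measured with error. Yalaz and Tez (2020) state that it has the same root-$n$ normal limit as in the error-free model. We show that this is false in general, and determine how much of it survives. For double exponential errors, the gaussian kernel and polynomial bandwidths, under moment and design conditions, the answer depends on an explicit number $q_n$. When the latent covariate is irrelevant to the regression, the exact rate is $n^{-1/2}+\min(1,nq_n^2)$, and the normal limit holds if and only if $n^{3/4}q_n\to0$. When the support of the latent covariate is not the whole space, the estimator is inconsistent whether or not that covariate is relevant, and its limit laws are ratios of blocks of a stable matrix of index $1/2$. For normal errors we give examples in which it is asymptotically no more accurate than least squares on two observations.

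Keywords: partially linear model, errors in variables, deconvolution, inconsistency, Poisson approximation, stable distribution

## 1. Introduction

Let $(X_i,T_i,\varepsilon_i,U_i)$, $i=1,\dots,n$, be independent copies of $(X,T,\varepsilon,U)$, and suppose that we observe $(Y_i,X_i,W_i)$, where
$$Y=\beta^TX+g(T)+\varepsilon,\qquad W=T+U. \tag{1.1}$$
Here $Y\in\mathbb R^m$, $X\in\mathbb R^p$, $T\in\mathbb R^d$ and $E(\varepsilon|X,T)=0$. The error $U$ has a known distribution and is independent of $(X,T,\varepsilon)$.

For observed $T$, Robinson (1988) estimated $\beta$ by regressing kernel residuals of $Y$ on kernel residuals of $X$. Liang (2000) adapted this to (1.1) with the deconvolution kernel of Stefanski and Carroll (1990) and Fan and Truong (1993),
$$K_n(u)=\frac1{(2\pi)^d}\int e^{-\mathrm it^Tu}\frac{\phi_K(t)}{\phi_U(t/h)}\,dt,\qquad \omega_{ij}=\frac{K_n\{(W_i-W_j)/h\}}{\sum_lK_n\{(W_i-W_l)/h\}},$$
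where $\phi$ denotes a Fourier transform and $h=h_n$ is the bandwidth. With $\tilde X_i=X_i-\sum_j\omega_{ij}X_j$, and $\tilde Y_i$ defined likewise, the estimator is
$$\hat\beta=\Big(\sum_i\tilde X_i\tilde X_i^T\Big)^{-1}\sum_i\tilde X_i\tilde Y_i^T. \tag{1.2}$$
Liang (2000) stated a normal limit for a scalar response. Yalaz and Tez (2020, Theorem 1) considered $d=m\ge1$. For both ordinary smooth and super smooth errors they stated that
$$\sqrt n\,\mathrm{vec}(\hat\beta-\beta)\Rightarrow\mathcal N(0,\Sigma\otimes B^{-1}),\qquad \Sigma=\mathrm{Cov}(\varepsilon),\quad B=E\,\mathrm{Cov}(X|T). \tag{1.3}$$
Errors in both parts of the model were studied by Zhu and Cui (2003). Lee *et al.* (2018) obtained root-$n$ consistency for a different estimator in an additive model, over a restricted range of error smoothness.

This paper asks how far (1.3) can hold. The obstacle is that the smoother is evaluated at the points $W_i$, and many of these lie where $T$ has little or no mass. There the denominator of $\omega_{ij}$ changes sign repeatedly. A few sample points fall very close to its zeros, and their residuals can outweigh all the others combined. We find the limiting point process of these residuals and deduce the limit laws and thresholds from it.

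Small denominators are known to cause slow rates and stable limits in inverse probability weighting (Khan and Tamer, 2010; Ma and Wang, 2020). In that setting the denominator is a population function, or a parametric estimate of one. In our main theorems it is a random field generated by the same points at which it is evaluated, and its zeros are produced by sampling noise. We know of no earlier non-normal limit theorem for (1.2). Our treatment of normal errors uses an idea of van Es and Uh (2005), that the stochastic part of a super smooth deconvolution estimator is governed by the single frequency $1/h$.

Section 2 constructs the limit laws and Section 3 states the results. Section 4 applies them to particular designs, including counterexamples to (1.3) for both kinds of error. The proofs are in the Appendix.

## 2. Construction of the limit laws

Let $Z\in\mathbb R^{p+m}$ be the vector with blocks $X$ and $g(T)+\varepsilon$. For a matrix partitioned accordingly, write $\Phi(S)=S_{11}^{-1}S_{12}$. Then
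$$\hat\beta-\beta=\Phi\Big(\sum_i\tilde Z_i\tilde Z_i^T\Big),\qquad \tilde Z_i=Z_i-\sum_j\omega_{ij}Z_j .$$
Define $\gamma(t)=E(X|T=t)$, $\nu(t)=E(Z|T=t)$, $\mu(w)=E(Z|W=w)$ and $\Psi(w)=\mathrm{Cov}(Z|W=w)$. Let $f_W$ be the density of $W$ and $\varphi$ the standard normal density. Put $K_h=h^{-d}K(\cdot/h)$ and $f_h(w)=EK_h(w-T)$.

For standard double exponential errors and the gaussian kernel,
$$K_n(u)=\prod_{r=1}^d\varphi(u_r)\{1-h^{-2}(u_r^2-1)\}. \tag{2.1}$$
Up to the unit of measurement, each factor is the kernel (4.3) of Yalaz and Tez (2020). With $\kappa^2=\{3/(8\sqrt\pi)\}^d$, let
$$\tau(w)=\frac{\sqrt{nh^{5d}}\,f_h(w)}{\kappa\sqrt{f_W(w)}},\qquad \rho(w)=\frac{\sqrt{nh^{5d}}\,E[\{\nu(T)-\mu(w)\}K_h(w-T)]}{\kappa\sqrt{f_W(w)}} .$$
Both depend on $n$, and $\tau(w)$ is the asymptotic signal-to-noise ratio of the deconvolution density estimator at $w$. The main quantity of the paper is
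$$q_n=2E\varphi\{\tau(W)\}. \tag{2.2}$$
It measures the fraction of the sample at which that estimator is dominated by noise.

Let $\pi_n$ be the probability measure with density $2\varphi(\tau)f_W/q_n$, and let $\Lambda_n$ be the law of $(\rho(w),\Psi(w))$ under $\pi_n$. For a weak limit $\Lambda$ of $\Lambda_n$, define
$$S=\sum_{k\ge1}\Gamma_k^{-2}G_kG_k^T. \tag{2.3}$$
Here the $\Gamma_k$ are the arrival times of a unit Poisson process. Independently of them, the $G_k$ are i.i.d. from the mixture $\int\mathcal N(\rho,\Psi)\,d\Lambda$. This is the series representation of a stable law of index $1/2$ (LePage *et al.*, 1981).

## 3. Main results

We use the following assumptions for ordinary smooth errors.

**Assumption 1.** $T$ has moments of all orders. On the support of $T$, the functions $g$ and $\gamma$ are continuous, $E(\|Z\|^3|T=t)$ is bounded, and the smallest eigenvalue of $\mathrm{Cov}(Z|T=t)$ is bounded away from zero.

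**Assumption 2.** $U$ has density $2^{-d}e^{-\|u\|_1}$ and $K$ is the standard gaussian kernel, so that (2.1) holds.

**Assumption 3.** $h=O(n^{-c})$ for some $c>0$, and $nh^{5d}\to\infty$.

**Assumption 4.** $\sup_wf_W(w)\{1+\tau(w)\}^{-2}+E\{1+\tau(W)\}^{-3}=O(q_n)$.

Assumption 3 includes the bandwidths $h=(\log n/n)^{\theta/(2\theta+5d)}$, $0<\theta\le1$, of Yalaz and Tez (2020). Section 4 shows that Assumption 4 is automatic when the support of $T$ is not $\mathbb R^d$, and verifies it for some designs with full support.

The sequence $\Lambda_n$ is tight under these assumptions. The first theorem therefore describes all subsequential limits.

**Theorem 1.** *Under Assumptions 1–4, consider a subsequence along which $\Lambda_n\Rightarrow\Lambda$ and $nq_n^2\to\ell\in[0,\infty]$.*

i. *If $\ell=\infty$, then $(nq_n)^{-2}\sum_i\tilde Z_i\tilde Z_i^T\Rightarrow S$ and $\hat\beta-\beta\Rightarrow\Phi(S)$.*

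ii. *If $\ell<\infty$, then $T$ has full support and $\hat\beta-\beta\Rightarrow\Phi(M+\ell S)$, where $M=E[\{Z-\nu(W)\}\{Z-\nu(W)\}^T]$.*

*For $\ell>0$ the limit has a Lebesgue density on $\mathbb R^{p\times m}$. Consequently $\hat\beta$ is consistent if and only if*
$$n^{1/2}q_n\to0\quad\text{and}\quad E[\{\gamma(T)-\gamma(W)\}\{g(T)-g(W)\}^T]=0 .$$

The second condition reflects the bias from substituting $W$ for $T$. If the first condition fails, no nonrandom bias correction restores consistency. We next take the case in which $T$ plays no role in the regression, so that there is no such bias.

**Assumption 5.** $g$ is constant, and $X$, $\varepsilon$ and $T$ are independent. The matrices $B$ and $\Sigma$ are finite and positive definite.

**Theorem 2.** *Under Assumptions 1–5, the vectors $G_k$ in (2.3) are $\mathcal N\{0,\mathrm{diag}(B,\Sigma)\}$, and the following hold.*

i. *If $n^{1/2}q_n\to0$, then*
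$$\hat\beta-\beta=n^{-1/2}N_n+nq_n^2\,S_n,\qquad \mathrm{vec}\,N_n\Rightarrow\mathcal N(0,\Sigma\otimes B^{-1}),\quad S_n\Rightarrow B^{-1}S_{12}.$$

ii. *The limit (1.3) holds if and only if $n^{3/4}q_n\to0$.*

iii. *If $n^{1/2}q_n\to\infty$ and $p=1$, then for each response $r$ and each real $x$,*
$$P\Big(\hat\beta_r-\beta_r\le x\sqrt{\Sigma_{rr}/B}\Big)\to\frac2\pi\arctan\frac{J(-y)}{J(y)},$$
*where $y=x/\sqrt{1+x^2}$ and $J(y)=\int_0^\pi(\cos t-y)_+^{1/2}dt$.*

Together the two theorems give the exact rate $n^{-1/2}+\min(1,nq_n^2)$ under Assumptions 1–5. The last theorem concerns normal measurement error.

**Theorem 3.** *Let $d=p=1$ and $U\sim\mathcal N(0,\sigma^2)$, and let Assumption 5 hold. Take $\phi_K(t)=(1-t^2)_+^k$ for an integer $k\ge1$. Take $h=(\log n)^{-\theta/2}$, where either $0<\theta<1$, or $\theta=1$ and $\sigma<1$. Suppose that $T$ is bounded and that $|\phi_T(1/h)|\ge h^C$ for some $C$ and all large $n$.*

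*Then $\hat\beta-\beta$ is tight, and each of its limit laws is that of*
$$\frac{\lambda x_1e_1^T+(1-\lambda)x_2e_2^T}{\lambda x_1^2+(1-\lambda)x_2^2}, \tag{3.1}$$
*where $x_j\sim\mathcal N(0,B)$, $e_j\sim\mathcal N(0,\Sigma)$ and the random weight $\lambda\in[0,1]$ are independent. In particular, for each response $r$ and all $x>0$,*
$$\liminf_nP\Big(|\hat\beta_r-\beta_r|>x\sqrt{\Sigma_{rr}/B}\Big)\ge1-\frac x{\sqrt{1+x^2}}. \tag{3.2}$$

The right side of (3.2) is the exact error probability of least squares on two normal observations.

## 4. Applications to particular designs

In the first three applications, Assumptions 1–3 are in force.

**Bounded or positive covariates.** Suppose that the support $\mathcal S$ of $T$ is not $\mathbb R^d$, as for a covariate in the unit cube or an income. For $w\notin\mathcal S$, the value $f_h(w)$ is exponentially small in $h^{-2}$, so $\tau(w)\to0$. Hence
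$$\liminf q_n\ge2\varphi(0)P(W\notin\mathcal S)>0 .$$
Assumption 4 holds trivially and Theorem 1(i) applies. Thus $\hat\beta$ is inconsistent for every such design, every $g$ and $\gamma$, and every bandwidth allowed by our assumptions.

Suppose also that $T$ has a density that is positive almost everywhere on $\mathcal S$. Then $\tau\to\infty$ almost everywhere on $\mathcal S$, so $\pi_n$ converges in total variation to the law of $W$ given $W\notin\mathcal S$. Since $\|\rho\|\le C\tau$, the whole sequence $\hat\beta-\beta$ converges in law. The vector $G_k$ is obtained by drawing $w$ from that conditional law and then drawing from $\mathcal N\{0,\Psi(w)\}$.

For the next two designs let $d=1$. Suppose that $f_W(w)\asymp e^{-b|w|}$ and that, for some $w_n\ge0$,
$$\tau(w)\le C\quad(|w|\ge w_n),\qquad \tau(w)\ge ce^{b(w_n-|w|)/2}\quad(|w|\le w_n). \tag{4.1}$$
Then direct integration gives $q_n\asymp e^{-bw_n}$ and Assumption 4.

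**Normal covariate.** If $T\sim\mathcal N(0,v)$, then $b=1$ and
$$\tau(w)\asymp\sqrt{nh^5}\exp\{|w|/2-w^2/(2v+2h^2)\}.$$
Condition (4.1) holds with $w_n$ the positive point at which the right side equals one. Since $w_n=O(\sqrt{\log n})$, we have $q_n=n^{-o(1)}$. The estimator is again inconsistent for every bandwidth in Assumption 3.

**Double exponential covariate.** Let $T$ have density proportional to $e^{-|t|/\lambda}$, with $\lambda\ne1$. Then $b=1/\max(\lambda,1)$ and $\tau(w)\asymp\sqrt{nh^5}\,e^{-(1/\lambda-b/2)|w|}$. Condition (4.1) holds, and
$$q_n\asymp(nh^5)^{-\lambda/(2-\lambda)}\quad(\lambda<1),\qquad q_n\asymp(nh^5)^{-1}\quad(\lambda>1).$$
Under Assumption 5, with $\lambda>1$ and $h=n^{-a}$, all three regimes occur.

| Bandwidth exponent | Order of $\hat\beta-\beta$ | Limit |
|---|---|---|
| $0<a<1/20$ | $n^{-1/2}$ | normal, as in (1.3) |
| $1/20<a<1/10$ | $n^{10a-1}$ | symmetric stable of index $1/2$ |
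| $1/10<a<1/5$ | $1$ | $\Phi(S)$ |

For $\lambda<1$, still under Assumption 5, the thresholds can be expressed through the reliability ratio $\mathrm{Var}(T)/\mathrm{Var}(W)=\lambda^2/(1+\lambda^2)$. Some bandwidth in Assumption 3 gives consistency if and only if this ratio exceeds $4/13$. Some such bandwidth gives (1.3) if and only if it exceeds $36/85$.

**Counterexamples to (1.3).** Let $d=m=p=1$ and $g=0$. Let $X$, $\varepsilon$ and $T$ be independent, with $X$ and $\varepsilon$ standard normal. Give $T$ a density proportional to $(t+1)(2-t)^2$ on $[-1,2]$. This density is Lipschitz on $\mathbb R$ and bounded below on $[0,1]$, and $|\phi_T(t)|\sim ct^{-2}$.

The hypotheses of Yalaz and Tez (2020, Theorem 1), whose smoothness conditions we read as conditions on $U$, then hold in two cases. The first is the setting of Assumption 2, and the second is that of Theorem 3 with $k=3$. By Theorems 1 and 3, $\hat\beta$ is inconsistent at the prescribed bandwidth in both. In the first case $\sum\tilde X_i^2$ has exact order $n^2$ in probability, whereas their Lemma 3 asserts that it has order $n$.

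## 5. Discussion

We found necessary and sufficient conditions for the consistency of (1.2) under Assumptions 1–4, and for the limit (1.3) under Assumptions 1–5. Additional smoothness of $g$ or $\gamma$ cannot improve the two thresholds for $q_n$, because they are already sharp for constant functions.

These are lower bounds for the estimator (1.2), not minimax bounds. They do not apply to trimmed or density-weighted versions of it. The sharp thresholds are proved only for double exponential errors and the gaussian kernel. For normal errors we obtain the lower bound (3.2), but we do not identify the law of the weight in (3.1).

## Appendix

Constants $c,C>0$ may change between occurrences, and $n$ is large. Assumptions 1–4 hold until the proof of Theorem 3. Put
$$a_n=nq_n,\quad H=h\log n,\quad L=h^{2d}K_n,\quad L_{ij}=L\{(W_i-W_j)/h\},\quad s(w)^2=\kappa^2nh^df_W(w).$$
A subscript $i$ on $s,\tau,\rho,\mu$ or $\Psi$ means evaluation at $W_i$. As $h\to0$, the function $L$ tends to $L_0(u)=\prod_r\varphi(u_r)(1-u_r^2)$, and $\int L_0^2=\kappa^2$.

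The logarithm of the density of $U$ is Lipschitz. Hence $\log f_W$, $\mu$ and $\Psi$ are Lipschitz. Also $\mu$ and $E(\|Z\|^3|W)$ are bounded, and $cI\le\Psi\le CI$. From $E[K_n\{(w-W)/h\}|T]=K\{(w-T)/h\}$ and a change of variables we obtain, uniformly in $w$ and with $u=(w-W)/h$,
$$nEL(u)=s\tau,\quad nEL(u)^2=s^2\{1+o(1)\},\quad nE[L(u)\{\mu(W)-\mu(w)\}]=s\rho,\quad\|\rho\|\le C\tau. \tag{A.1}$$
Assumption 4 gives $\int\tau^2d\pi_n\le C$. Therefore $\Lambda_n$ is tight, $E\|G_k\|^2<\infty$, and (2.3) converges. We work along a subsequence with $\Lambda_n\Rightarrow\Lambda$.

Call $w$ *dense* if $s(w)\ge\log n$, and *sparse* otherwise. The same words apply to an index $i$ through $W_i$. We have
$$a_n\ge ch^{-5d},\qquad nP(W\text{ is sparse})\le h^{-d}n^{o(1)},\qquad nE\{1+\tau(W)\}^{-2}\le a_nn^{o(1)}=o(a_n^2). \tag{A.2}$$
For the first bound, apply Assumption 4 at a point of $[0,1]^d$ where $f_h\le1$. For the others, split the integral at $\|w\|=n^\epsilon$. Inside, use the definition of sparseness or Assumption 4. Outside, use the moments of $W$.

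**Lemma 1.** *Let $u=(w-W)/h$, $s=s(w)$, $0<\|v\|\le2\log n$, $\Delta=\min(1,\|v\|)$ and $Q=(t+t')^2+\Delta^2t'^2$. Then*
$$\big|E\exp[\mathrm i\{tL(u)+t'L(u+v)\}/s]\big|\le\exp\{-c\min(Q,s^2)/n\}.$$
*For $t'=0$ the bound also holds conditionally on $\|W-w\|\le H$, with $n$ replaced by $nP(\|W-w\|\le H)$.*

**Proof:** Write $tL(u)+t'L(u+v)=\sqrt Q\,\psi(u)$, where
$$\psi(u)=xL(u)+y\{L(u+v)-L(u)\}/\Delta,\qquad x^2+y^2=1 .$$
The first two derivatives of $\psi$ are uniformly bounded. We claim that $\|\nabla\psi\|\ge c$ at some point within distance one of $0$ or $-v$.

Otherwise, take a sequence along which the supremum of $\|\nabla\psi\|$ over these balls tends to zero. Pass to a subsequence on which $(x,y)$ converges and one of three cases occurs.

- If $v\to0$ with limiting direction $e$, the limit of $\psi$ is $xL_0+y\partial_eL_0$.
- If $v\to v_0\ne0$, the limit is $xL_0+y\{L_0(\cdot+v_0)-L_0\}/\min(1,\|v_0\|)$.
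- If $\|v\|\to\infty$, the limits around $0$ and $-v$ are $(x-y)L_0$ and $yL_0$.

Each limit is analytic, integrable and constant on a ball, so it vanishes. Fourier transformation gives $x=y=0$, a contradiction.

Thus on a cube $\mathcal Q$ of fixed size, near $0$ or $-v$, one partial derivative of $\psi$ has modulus between $c$ and $C$. Changing variables in that coordinate gives
$$\int_{\mathcal Q}\{1-\cos(z\psi-z_0)\}\ge c\min(z^2,1)\quad\text{for all real }z,z_0 .$$
The density of $u$ on $\mathcal Q$ is at least $cs^2/n$. Take $z=\sqrt Q/s$, and let $z_0$ be the argument of $Ee^{\mathrm iz\psi(u)}$. This proves the first bound. Conditioning divides the density by $P(\|W-w\|\le H)$, which gives the second. □

**Lemma 2.** *Let $A(w)=s(w)^{-1}\sum_{j\le n'}L\{(w-W_j)/h\}$, with $n'=n-1$ or $n-2$. Let $w$ be dense, $\tau=\tau(w)$, $|y|\le C/\log n$ and $n^{-2}\le x\le(1+\tau)/4$. Then*
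$$P(|A(w)+y|\le x)\le Cx(1+\tau)^{-6}. \tag{A.3}$$
*For $0<\|w'-w\|\le2H$ and any $y'$,*
$$P(|A(w)+y|\le x,\ |A(w')+y'|\le x)\le Cx^2(1+\tau)^{-6}(1+h/\|w'-w\|). \tag{A.4}$$

**Proof:** Esseen's (1968) inequality states that a random vector $\xi\in\mathbb R^k$ satisfies
$$\sup_zP(\|\xi-z\|_\infty\le x)\le C_kx^k\int_{\|t\|_\infty\le1/x}|Ee^{\mathrm it^T\xi}|\,dt .$$
Split the sample into two halves. We have $s(w')\asymp s(w)$ and $n^4e^{-cs^2}\to0$. By Lemma 1, the contribution of either half therefore satisfies (A.3) and (A.4) for arbitrary shifts, without the factor $(1+\tau)^{-6}$.

On the event $|A(w)+y|\le x$, one half contributes at most $(1+\tau)/6$ to $A(w)$. Its mean is $\{1/2+o(1)\}\tau$, and its sixth central moment is bounded by Rosenthal's inequality. This event thus has probability at most $C(1+\tau)^{-6}$. Condition on that half and apply the concentration bounds to the other. □

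Let $\eta_i=s_i^{-1}\sum_jL_{ij}$ be the standardized denominator.

**Lemma 3.** *The points $(a_n|\eta_i|,\rho_i,\Psi_i)$, for dense $i$, converge in law to a Poisson process with intensity $dx\otimes\Lambda$, $x\ge0$. For each fixed $b\ge1$, the marks of the points with $a_n|\eta_i|\le b$ are bounded in probability. With probability tending to one, the corresponding $W_i$ are more than $2H$ apart.*

**Proof:** In this proof replace $L(u)$ by $L(u)1\{\|u\|\le\log n\}$. This changes each dense $\eta_i$ by at most $n^{-10}$, which affects neither the conclusion nor our uses of Lemma 2. Now $\eta_i$ depends only on sample points within $H$ of $W_i$.

*Step 1: separation.* Condition on two sample points and use (A.3) and (A.4) with $x=b/a_n$. By Assumption 4, the expected number of pairs violating the separation claim is at most
$$\frac{Cn^2}{a_n^2}\int\frac{f_W(w)^2}{\{1+\tau(w)\}^6}\,dw\int_{\|z\|\le2H}\min\Big(n,1+\frac h{\|z\|}\Big)dz\le CH^d\to0 .$$
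Similarly, the expected number of points with $a_n|\eta_i|\le b$ and $\tau_i>\tau_0$ is at most $C\tau_0^{-3}$. This bounds the marks.

*Step 2: a conditional local limit.* Fix $W_n=w$, with $w$ dense and $\tau(w)\le\tau_0$. Let $\mathcal F_w$ record the indices and positions of those $W_j$, $j<n$, that are farther than $H$ from $w$. It determines the number $k_w$ of remaining points, and these are conditionally i.i.d. Since $Ek_w\ge c\log^2n$, Bernstein's inequality gives $|k_w/Ek_w-1|\le(\log n)^{-1/4}$ outside an event of probability $o(1/n)$.

When this inequality holds, (A.1) shows that $\eta_n$ has conditional mean $\tau(w)+o(1)$ and conditional variance $1+o(1)$. Its summands are $O(1/\log n)$. Its conditional characteristic function is therefore $\phi_n(t)=e^{\mathrm it\tau-t^2/2}+o(1)$. Lemma 1 gives $|\phi_n(t)|\le e^{-c\min(t^2,s^2)}$.

Let $\chi$ be an integrable function with compactly supported Fourier transform. Since $a_n\le n$, dominated convergence gives
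$$a_nE\{\chi(a_n\eta_n)|\mathcal F_w\}=\frac1{2\pi}\int\hat\chi(t/a_n)\phi_n(t)\,dt=\varphi(\tau)\int\chi+o(1).$$
The indicator of a bounded interval lies between two such functions with arbitrarily close integrals. Hence, for a bounded interval $I\subset[0,\infty)$ and uniformly in the stated range,
$$a_nP(a_n|\eta_n|\in I\,|\,\mathcal F_w,W_n=w)=2|I|\varphi\{\tau(w)\}+o(1). \tag{A.5}$$

*Step 3: the Poisson identity.* We use the method of Chen (1975). Let $\mathcal E$ be a finite union of products of subintervals of $[0,b]$ with $\Lambda$-continuity sets. Let $N$ be the number of points in $\mathcal E$, and let $e(w)$ be the length of the section of $\mathcal E$ at $(\rho(w),\Psi(w))$.

Define $N_w$ in the same way as $N$, but delete observation $n$ from all sums and count only those $j<n$ with $\|W_j-w\|>2H$. Then $N_w$ is $\mathcal F_w$-measurable. If point $n$ lies in $\mathcal E$ and belongs to no close pair, then $N=1+N_{W_n}$.

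For a bounded function $F$, exchangeability, Step 1 and (A.5) now give
$$E\{NF(N)\}=\int e(w)\,EF(1+N_w)\,\pi_n(dw)+o(1). \tag{A.6}$$
Here we first restrict to dense $w$ with $\tau(w)\le\tau_0$ and then let $\tau_0\to\infty$. The omitted parts are controlled by Step 1, by $\int\tau^2d\pi_n\le C$, and by $\pi_n(\text{sparse})\to0$, which follows from (A.2).

Now fix $w$ and let $W_n$ be random. The event $N\ne N_w$ can occur in two ways. Either point $n$ lies in $\mathcal E$, which has probability $O(1/n)$. Or some dense $W_j$, $j<n$, within $2H$ of $w$ or of $W_n$ has $a_n|\eta_j|\le b$, before or after the deletion. By (A.3), applied given $W_n$, the latter has probability at most
$$Cna_n^{-1}H^d\sup f_W(1+\tau)^{-6}\le CH^d .$$
We may therefore replace $N_w$ by $N$ in (A.6), and obtain
$$E\{NF(N)\}=(dx\otimes\Lambda)(\mathcal E)\,EF(N+1)+o(1).$$

Taking $F=1$ gives convergence of the mean, and hence tightness. Taking indicators of integers gives the recursion for the Poisson probabilities. Convergence of means and void probabilities on these sets implies convergence to the simple limit process (Resnick, 1987, Proposition 3.22). □

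**Lemma 4.** $\sum_{i\text{ sparse}}(\sum_j|\omega_{ij}|)^2=o_p(a_n^2)$.

**Proof:** The expected number of sample points within $H$ of a sparse point is $O(\log^{d+2}n)$. By Chernoff's bound, with probability tending to one every sparse $W_i$ has at most $\log^{d+3}n$ such neighbors. On this event $\sum_j|L_{ij}|\le n^{o(1)}$.

Put $\epsilon=h^{3d}$ and suppose that $|\sum_jL_{ij}|\le\epsilon$. Since $L(0)\ge c$, some neighbor $j\ne i$ has $|L_{ij}|\ge\delta=c\log^{-d-3}n$. Given all observations except $W_j$, the vector $u=(W_i-W_j)/h$ must then lie in a set of the form
$$\{u:\|u\|\le\log n,\ |L(u)|\ge\delta,\ |L(u)-y|\le\epsilon\}. \tag{A.7}$$
For fixed $u_2,\dots,u_d$ we have
$$L(u)=\alpha\varphi(u_1)(1+h^2-u_1^2),\qquad \partial_1L(u)=\alpha\varphi(u_1)u_1(u_1^2-3-h^2),$$
with $\alpha$ free of $u_1$. On (A.7), $|\alpha|\varphi(u_1)\ge\delta/\log^2n$. At distance more than $\sqrt\epsilon$ from the three critical points, this gives $|\partial_1L|\ge c\sqrt\epsilon\,\delta/\log^2n$. There are four intervals of monotonicity, so (A.7) has volume at most $\sqrt\epsilon\,n^{o(1)}$.

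The density of $u$ on this set is $O(\log^2n/n)$. A union bound over $j$ and the sparse $i$, using (A.2), gives total probability at most $h^{-d}\sqrt\epsilon\,n^{o(1)}\to0$. With probability tending to one, the sum in the lemma is therefore at most $h^{-d}\epsilon^{-2}n^{o(1)}=h^{-7d}n^{o(1)}$. This is $o(a_n^2)$ by (A.2). □

Write $\tilde Z_i=\zeta_i-R_i$, where $\zeta_i=Z_i-\mu_i$ and $R_i=\sum_j\omega_{ij}(Z_j-\mu_i)$. Let $\mathbf W=(W_1,\dots,W_n)$. Let $\mathcal I$ be the set of dense $i$ with $|\eta_i|>(1+\tau_i)/4$.

**Lemma 5.** *With probability tending to one, all dense $i$ satisfy*
$$\sum_j\omega_{ij}^2\le2\eta_i^{-2},\qquad E(\|R_i-\rho_i/\eta_i\|^2|\mathbf W)\le C\eta_i^{-2}. \tag{A.8}$$
*Moreover $|\mathcal I^c|=O_p(a_n)$, $\sum_{i,j}\omega_{ij}^2=O_p(a_n^2)$, and $a_n^{-2}\sum_{i\notin\mathcal I}R_iR_i^T\Rightarrow S$.*

**Proof:** Condition on $W_i$, and use (A.1), Bernstein's inequality and a union bound. Uniformly over dense $i$,
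$$s_i^{-2}\sum_jL_{ij}^2=1+o_p(1),\qquad s_i^{-1}\sum_jL_{ij}(\mu_j-\mu_i)=\rho_i+o_p(1).$$
Indeed, in the first sum both the summands and the total variance are $O(\log^{-2}n)$. In the second they are $O(h)$ and $O(h^2)$ respectively. Thus
$$\eta_iR_i=\rho_i+o_p(1)+s_i^{-1}\sum_jL_{ij}\zeta_j, \tag{A.9}$$
where the remainder is uniform and depends only on $\mathbf W$. Given $\mathbf W$, the $\zeta_j$ are independent and centered, with covariances $\Psi_j$ and bounded third moments. This proves (A.8).

Consider the dense indices with $a_n|\eta_i|\le b$. By Lemma 3 they are $O_p(1)$ in number and more than $2H$ apart. After the negligible truncation of $L$, their sums in (A.9) are conditionally independent. Their covariances are $\Psi_i+o_p(1)$, and $\sum_j|L_{ij}|^3/s_i^3\le C/\log n$. Lyapunov's theorem and Lemma 3 give
$$a_n^{-2}\sum_{i\text{ dense},\ a_n|\eta_i|\le b}R_iR_i^T\Rightarrow\sum_{\Gamma_k\le b}\Gamma_k^{-2}G_kG_k^T .$$

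For the other dense indices outside $\mathcal I$, sum (A.3) over dyadic ranges of $|\eta_i|$. This gives
$$E\sum_{i\text{ dense}}\frac{(1+\tau_i)^2}{\eta_i^2}1\Big\{\frac b{a_n}<|\eta_i|\le\frac{1+\tau_i}4\Big\}\le\frac{Cna_n}bE\{1+\tau(W)\}^{-4}\le\frac{Ca_n^2}b. \tag{A.10}$$
By (A.8) and $\|\rho\|\le C\tau$, their contribution vanishes as $b\to\infty$. Sparse indices are negligible by Lemma 4, because $E(\|R_i\|^2|\mathbf W)\le C(\sum_j|\omega_{ij}|)^2$. This proves the convergence to $S$.

The bound on $\sum\omega_{ij}^2$ follows from the same three-way division for $i\notin\mathcal I$, and from (A.8) and (A.2) for $i\in\mathcal I$. Finally, (A.3) and (A.2) give $E|\mathcal I^c|\le CnE\{1+\tau(W)\}^{-5}+o(a_n)\le Ca_n$. □

**Proof of Theorem 1:** The set $\mathcal I$ depends only on $\mathbf W$, so $\sum_{i\notin\mathcal I}\|\zeta_i\|^2=O_p(a_n)$. Lemma 5 and the Cauchy–Schwarz inequality give
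$$a_n^{-2}\sum_{i\notin\mathcal I}\tilde Z_i\tilde Z_i^T\Rightarrow S .$$
By (A.8), $\sum_{i\in\mathcal I}\|\tilde Z_i\|^2=O_p(n)$. The $G_k$ have densities, so $S_{11}$ is almost surely invertible. Since $a_n^2/n=nq_n^2$, part (i) follows.

If $\ell<\infty$, then $q_n\to0$. So $T$ has full support by Section 4, and $\tau_1\to\infty$ in probability. By (A.1) and (A.2), $\eta_1/\tau_1\to1$ in probability. Since $\nu$ is bounded and continuous and $K$ is gaussian, $\rho(w)/\tau(w)\to\nu(w)-\mu(w)$ for every $w$. The bounded variable
$$1\{1\in\mathcal I\}\big\{\|\rho_1/\eta_1-\nu(W_1)+\mu_1\|^2+\eta_1^{-2}\big\}$$
therefore tends to zero in mean. Exchangeability and (A.8) yield
$$n^{-1}\sum_{i\in\mathcal I}\|\tilde Z_i-\{Z_i-\nu(W_i)\}\|^2\to0\quad\text{in probability}.$$
As $|\mathcal I^c|=o_p(n)$, the law of large numbers gives $n^{-1}\sum_i\tilde Z_i\tilde Z_i^T\Rightarrow M+\ell S$. Since $M_{11}\ge cI$, this proves (ii).

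Now let $\ell>0$. Condition on the $\Gamma_k$, on the mixing parameters, and on the first $p$ coordinates of every $G_k$. The remaining coordinates are independent nondegenerate normal vectors. The limit is an affine function of them whose linear part is onto $\mathbb R^{p\times m}$, so it has a density.

Hence consistency requires $\ell=0$ along every subsequence. In that case it is equivalent to $M_{12}=0$, and $M_{12}$ is the expectation displayed in the theorem. □

**Proof of Theorem 2:** Here $\mu$ is constant, $\rho=0$ and $\Psi=\mathrm{diag}(B,\Sigma)$. With $V_i=X_i-EX$,
$$\Big(\sum_i\tilde Z_i\tilde Z_i^T\Big)_{12}=\sum_iV_i\varepsilon_i^T-\sum_{i,j}(\omega_{ij}+\omega_{ji})V_i\varepsilon_j^T+\Big(\sum_iR_iR_i^T\Big)_{12}.$$
Given $\mathbf W$, the terms of the double sum are centered and uncorrelated. That sum is therefore $O_p(a_n)$ by Lemma 5. By (A.8) and (A.2), $\sum_{i\in\mathcal I}\|R_i\|^2=o_p(a_n^2)$. So the last two terms together, divided by $a_n^2$, converge in law to $S_{12}$.

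If $n^{1/2}q_n\to0$, the preceding proof gives $n^{-1}\sum\tilde X_i\tilde X_i^T\to B$. The central limit theorem for the first term completes part (i).

Sufficiency in (ii) follows from (i). Conversely, (1.3) implies consistency, so (i) applies by Theorem 1. Suppose that $n^{3/2}q_n^2$ has a subsequential limit in $(0,\infty]$. If the limit is infinite, then $\sqrt n(\hat\beta-\beta)$ is not tight. If it is finite, then along a further subsequence (1.3) expresses a positive multiple of $B^{-1}S_{12}$ as a difference of two integrable matrices. This is impossible for a nondegenerate stable law of index $1/2$.

For (iii), rescale so that $G=(G',G'')$ is standard bivariate normal, and put $D=G'(G''-xG')$. The limiting probability is $P(\sum_k\Gamma_k^{-2}D_k\le0)$. The positive and negative parts of this series are independent, with Laplace transforms $\exp(-\sqrt{\pi t}\,ED_\pm^{1/2})$. They are thus distributed as $(\pi/2)(ED_\pm^{1/2})^2/\xi_\pm^2$, with $\xi_\pm$ independent standard normal variables. The probability equals
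$$\frac2\pi\arctan\frac{ED_-^{1/2}}{ED_+^{1/2}} .$$
In polar coordinates, $D=\frac12\|G\|^2\sqrt{1+x^2}\,(\cos t-y)$, where $t$ is uniform and independent of $\|G\|$. The ratio is therefore $J(-y)/J(y)$. □

**Proof of Theorem 3:** Write $\Omega=(\omega_{ij})$, and let $\|\cdot\|_F$ be the Frobenius norm.

*Step 1: $\Omega$ has asymptotically rank at most two.* Substituting $t=1-h^2y$ in the definition of $K_n$ gives
$$K_n(x/h)=\pi^{-1}h^{2k+2}e^{\sigma^2/(2h^2)}\,\mathrm{Re}\{e^{\mathrm ix/h}I_h(hx)\},$$
where
$$I_h(z)=\int_0^{h^{-2}}e^{-(\sigma^2+\mathrm iz)y}y^k(2-h^2y)^ke^{\sigma^2h^2y^2/2}\,dy .$$
The function $y^ke^{-\sigma^2y}\{(2-h^2y)^ke^{\sigma^2h^2y^2/2}-2^k\}$ vanishes to order $k+1$ at zero. On $[0,h^{-2}]$, it and its first $k+1$ derivatives are bounded by $Ch^2(1+y)^Ce^{-\sigma^2y/2}$. Integrating by parts $k+1$ times when $|z|\ge1$, we get
$$I_h(z)=2^kk!\,(\sigma^2+\mathrm iz)^{-k-1}\{1+O(h^2)\},\qquad |z|\le\log n .$$
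The boundary terms and the omitted tail are $O(e^{-c/h^2})$, which is smaller than every power of $1/\log n$.

With probability tending to one, all $|W_i-W_j|$ are at most $\log n$. Also
$$\frac{\sigma^2+\mathrm ihW_i}{\sigma^2+\mathrm ih(W_i-W_j)}=1+O(h|W_j|).$$
Hence, uniformly in $i$ and $j$,
$$K_n\{(W_i-W_j)/h\}=\mathrm{Re}(c_ie^{-\mathrm iW_j/h})+O\{|c_i|h(1+|W_j|)^{k+1}\}, \tag{A.11}$$
where $c_i=\pi^{-1}2^kk!\,h^{2k+2}e^{\sigma^2/(2h^2)}e^{\mathrm iW_i/h}(\sigma^2+\mathrm ihW_i)^{-k-1}$.

Let $\Pi$ be the orthogonal projection onto the span of $(\cos(W_j/h))_j$ and $(\sin(W_j/h))_j$. Since $n^{-1}\sum_je^{2\mathrm iW_j/h}\to0$ in probability, these vectors are asymptotically orthogonal, with squared norms asymptotic to $n/2$. Row $i$ of (A.11) thus has norm $|c_i|\sqrt{n/2}\,\{1+o_p(1)\}$, and its relative distance from the plane is $O_p(h)$, uniformly in $i$. Dividing a row by its sum preserves this relative distance. Therefore
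$$\|\Omega(I-\Pi)\|_F=o_p(\|\Omega\|_F). \tag{A.12}$$

*Step 2: $f_h$ changes sign.* Let $|T|\le b$. Integration by parts gives $K(u)=\mathrm{Re}(e^{\mathrm iu}\sum_{j=k+1}^{2k+1}\alpha_ju^{-j})$, with $\alpha_{k+1}\ne0$. So for $w>b$,
$$v(w):=h^{-k}f_h(w)=\mathrm{Re}\{e^{\mathrm iw/h}F(w)\},\qquad F(w)=\sum_j\alpha_jh^{j-k-1}E\frac{e^{-\mathrm iT/h}}{(w-T)^j}.$$
The function $w^{k+1}F(w)$ is analytic and uniformly bounded on $\{|w|\ge2b\}\cup\{\infty\}$. Its modulus at infinity is $|\alpha_{k+1}\phi_T(1/h)|$.

Apply the two-constants theorem in this domain slit along $[4b,5b]$. It bounds the modulus at infinity by $C(\max_{[4b,5b]}|F|)^c$, where $c>0$ is the harmonic measure of the slit. Thus $\max_{[4b,5b]}|F|\ge h^C$.

Take a smooth $\psi\ge0$ that is supported in $[3b,6b]$ and equals one on $[4b,5b]$. Every derivative of $F$ is bounded on $[3b,6b]$, uniformly in $h$. It follows that $\int|F|^2\psi\ge h^C$ and that, for every $j$,
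$$\int v\psi=O(h^j),\qquad \int v^2\psi=\tfrac12\int|F|^2\psi+O(h^j).$$
Since $v$ is bounded, both $\int v_+\psi$ and $\int v_-\psi$ are at least $h^C$. Hence there are nonrandom points $w_\pm\in[3b,6b]$ with $\pm f_h(w_\pm)\ge h^C$.

*Step 3: one row is large.* The estimator $\hat f(w)=(nh)^{-1}\sum_jK_n\{(w-W_j)/h\}$ has mean $f_h(w)$. Its variance is at most $e^{\sigma^2/h^2}/(nh^2)\le n^{-c}$. By Step 2, it has a zero in $[3b,6b]$ with probability tending to one. As $f_W$ is bounded below on this interval, with probability tending to one some $W_i$ lies within $\log^2n/n$ of that zero.

The empirical characteristic function satisfies $E|\hat\phi_W(t)/\phi_U(t)|\le2$ for $|t|\le1/h$. Fourier inversion then gives $\|\hat f'\|_\infty=O_p(h^{-2})$. The denominator of row $i$ is thus $nh\hat f(W_i)=O_p(h^{-1}\log^2n)$. On the other hand $|c_i|\ge ch^{2k+2}e^{\sigma^2/(2h^2)}$, which exceeds every power of $\log n$. By Step 1, $\|\Omega\|_F/\sqrt n\to\infty$ in probability.

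*Step 4: the limit.* Let $\zeta$ be the matrix with rows $(X_i-EX,\varepsilon_i^T)$. It is independent of $\mathbf W$, and the residual matrix is $(I-\Omega)\zeta$. By Step 3, (A.12) and conditional second moments,
$$\|(I-\Omega)\zeta+\Omega\Pi\zeta\|_F=o_p(\|\Omega\Pi\|_F).$$
Write
$$\frac{\Pi\Omega^T\Omega\Pi}{\|\Omega\Pi\|_F^2}=\lambda_nu_1u_1^T+(1-\lambda_n)u_2u_2^T,$$
where $\lambda_n\in[0,1]$ and $u_1,u_2$ are an orthonormal basis of the plane. Their entries are uniformly $O_p(n^{-1/2})$. By Lindeberg's theorem given $\mathbf W$, the vectors $\zeta^Tu_1$ and $\zeta^Tu_2$ converge to independent $\mathcal N\{0,\mathrm{diag}(B,\Sigma)\}$ vectors, independently of $\lambda_n$. Passing to a subsequence on which $\lambda_n$ converges in law gives (3.1), and hence tightness.

Given $\lambda,x_1,x_2$, coordinate $r$ of (3.1) is centered normal. By the Cauchy–Schwarz inequality its variance is
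$$\Sigma_{rr}\frac{\lambda^2x_1^2+(1-\lambda)^2x_2^2}{\{\lambda x_1^2+(1-\lambda)x_2^2\}^2}\ge\frac{\Sigma_{rr}}{x_1^2+x_2^2}.$$
Its modulus is therefore stochastically at least $\sqrt{\Sigma_{rr}/(2B)}\,|t_2|$, where $t_2$ is a Student variable with two degrees of freedom. Since $P(|t_2|>\sqrt2x)=1-x/\sqrt{1+x^2}$, this proves (3.2). □
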